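# On accelerated half-quadratic image restoration with few matrix decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic and Newton methods restore an image through a sequence of weighted linear systems, and each new pattern of weights calls for a new decomposition or preconditioner. We determine what these changes of weights are worth. For convex potentials with $\phi'(s)/s$ nonincreasing, including isotropic total variation, we construct a method that uses $T$ solves and $K$ weight patterns. Its cost-function error per regularization term is $O(T^{-2+2^{1-K}})$ against every image with bounded differences, independently of the image size and the blur. For total variation and general degradation matrices, no deterministic method that sees the data only through such solves has a better worst-case rate. In this model, $\log_2\log_2T+O(1)$ patterns are therefore necessary and sufficient for the optimal rate $T^{-2}$.

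We also show that the blur can be left out of the decomposed matrices. For first-order differences, a normalized convolution blur, and bounded data and regularization parameter, a randomized algorithm solves box-constrained isotropic total variation deblurring of $N$ pixels to accuracy $\varepsilon$ per pixel in $O(\varepsilon^{-1/2}N\log^3N)$ expected operations. The known first-order bounds are of order $N/\varepsilon$, up to logarithms.

*Keywords:* Half-quadratic regularization; Image restoration; Total variation; Matrix decomposition; Preconditioner; Iteration complexity

## 1. Introduction

In image restoration one observes $b=Ax+\eta$, where $x\in\mathbb R^N$ is the unknown image, $A$ is a blur matrix and $\eta$ is noise. An estimate with sharp edges is obtained by minimizing

$$J(x)=\|Ax-b\|^2+\beta\sum_{i=1}^r\phi(|G_ix|),\qquad \beta>0. \tag{1.1}$$

Each matrix $G_i$ collects one or several differences of pixel values, and both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms. We write $G$ for the matrix obtained by stacking the $G_i$. Throughout, the potential satisfies the following assumption.

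**(H)** The function $\phi:[0,\infty)\to\mathbb R$ is continuous and convex. On $(0,\infty)$ it is differentiable, $\phi'>0$, and $\phi'(s)/s$ is nonincreasing.

This covers the Huber function and the potentials

$$s^\alpha\ \ (1<\alpha<2),\qquad s/\alpha-\log(1+s/\alpha),\qquad \sqrt{\alpha+s^2},\qquad \log(\cosh\alpha s)/\alpha .$$

It also covers $\phi(s)=s$, which gives anisotropic or isotropic total variation (TV), depending on how the differences are grouped.

Half-quadratic methods reduce (1.1) to linear systems

$$(2A^TA+G^TDG)\,x=2A^Tb+G^TDc, \tag{1.2}$$

where $D$ is a positive diagonal matrix. The additive form [1] keeps $D$ fixed, and the multiplicative form [2] changes it at every step; see [3,4] for comparisons. To obtain faster convergence, Bai, Huang and Ng [5], Bai, Huang, Ng and Yang [6], and Huang and Lu [7] applied Newton's method to the augmented cost function and designed block preconditioners for its Hessian. Eliminating the auxiliary variable from the Newton equation of [7] again gives (1.2), with $D_{ii}=\beta\psi''(v_i)/(1+\psi''(v_i))$, where $\psi$ is the dual potential.

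The spectral bounds in [5–7] concern a single system. They leave open how much is gained globally by changing $D$, how often it must be changed, and whether the blur has to enter the preconditioner at all.

The available global bounds are of two kinds. The first kind does not deteriorate with the image size. Alternating minimization [8], smoothing [9], primal-dual methods [10] and the alternating direction method of multipliers (ADMM) [11] have error $O(1/T)$ after $T$ steps. This order is optimal for first-order methods on general bilinear saddle-point problems [12]. Gradient sliding [13] reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ products with $A$, but still uses $O(1/\varepsilon)$ products with $G$.

The accelerated proximal gradient method [14] takes $O(\varepsilon^{-1/2})$ steps, but each step is a full nonlinear denoising problem. If every $G_i$ is a single first-order difference, that problem is dual to a convex network flow problem, for which almost-linear time algorithms exist [15]. This route does not cover isotropic TV.

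Bounds of the second kind grow with $r$. Interior-point methods [16] use $O(\sqrt r\log(1/\varepsilon))$ Newton systems. For relative error $\delta$, reweighting methods use $\widetilde O(r^{1/3}\delta^{-8/3})$ solves for sums of norms [17] and $\widetilde O(r^{1/3}\delta^{-2/3}+\delta^{-2})$ solves for $\ell_1$ regression [18].

Our first result lowers the cost of isotropic TV deblurring from $\widetilde O(N/\varepsilon)$ to $\widetilde O(N/\sqrt\varepsilon)$. Operations are counted in real arithmetic with square roots.

**Theorem 1.1.** *Let (H) hold and $r\le4N$, and let each $G_i$ consist of at most four differences of two pixel values. Suppose that the absolute row and column sums of $A$ are at most one. Put $C_0=\beta\phi'(2)+(1+\|b\|_\infty)^2$, and let $0<\varepsilon\le1$. There is a randomized algorithm with $T=O(\sqrt{C_0/\varepsilon})$ steps and $K=O(\log\log(T+2))$ sparse decompositions which, with probability at least $1-2K/N^2$, returns $\hat x\in[0,1]^N$ satisfying*

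$$J(\hat x)\le\min_{z\in[0,1]^N}J(z)+\varepsilon N .$$

*A decomposition costs $O(N\log^3N)$ expected operations. A step costs one product with each of $A$ and $A^T$, the solution of $O(N)$ monotone scalar equations, and $O(N\log^3N)$ further expected operations. All implied constants are absolute.*

For TV and the Huber function, the scalar equations reduce to linear or quadratic ones. If $A$ is a convolution applied by the fast Fourier transform, the total cost for these potentials is thus $O(\sqrt{C_0/\varepsilon}\,N\log^3N)$. The blur may have any width and may be singular.

Our second result gives the exact value of reweighting. Call a deterministic algorithm a *$(T,K)$-method* if it has the following two properties.

- It accesses $(A,b)$ only through at most $T$ exact solutions of (1.2), with $(D,c)$ chosen adaptively.
- Its solves fall into at most $K$ consecutive *stages*, within each of which the matrices $D$ are scalar multiples of one another.

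The output may be any function of the solutions received. From a data-independent starting point, the additive iteration and ADMM are $(T,1)$-methods. The multiplicative and Newton iterations with positive weights are $(T,T)$-methods. Put

$$\kappa_K=2-2^{1-K}.$$

**Theorem 1.2.** *There are absolute constants $C_1,c_1>0$ such that the following hold for all integers $T,K\ge1$.*

*(i) Let (H) hold and $R>0$. There is a $(T,K)$-method whose output satisfies*

$$J(\hat x)\le J(z)+C_1\,\beta rR\phi'(R)\,T^{-\kappa_K}$$

*whenever $\ker A\cap\ker G=\{0\}$ and $\max_i|G_iz|\le R$.*

*(ii) Let $\phi(s)=s$, $\beta=1$ and $R=2$, and let $G$ be the $r\times(r+1)$ first-order difference matrix, for a suitable $r=r(T,K)$. For every $(T,K)$-method there are a square matrix $A$ and vectors $b,z$, with $\ker A\cap\ker G=\{0\}$ and $\max_i|G_iz|\le R$, such that*

$$J(\hat x)\ge J(z)+c_1\,rR\,T^{-\kappa_K}.$$

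Thus fixed weights give the rate $T^{-1}$, one change gives $T^{-3/2}$, and two changes give $T^{-7/4}$. About $\log_2\log_2T$ changes give $T^{-2}$, and a new matrix at every step gives nothing more in the worst case. In (i), the image $z$ need not be a minimizer. In (ii), the matrix $A$ is a general degradation matrix, and we do not claim the lower bound for convolutions.

The main idea is that a slightly shifted multiplicative weight controls the potential from below as well as from above (Lemma 2.1). The lower estimate produced by one stage then cancels the initial distance term of the next stage.

Several ingredients come from earlier work. Within a stage we use a variant of the accelerated primal-dual iterations of [10,19]. Xiong and Freund [20] rescale such an iteration with information from the central path. Our use of coordinatewise bounds was suggested by the algorithms for unit-capacity flows in [21,22]. Similar schedules with $\log\log T$ stages occur for batched bandits [23]. The lower bound combines a resisting oracle [24] with the vertex argument of Beck and Fiala [25].

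The paper is organized as follows. Section 2 constructs the iteration. Section 3 proves Theorems 1.1 and 1.2(i), and Section 4 proves Theorem 1.2(ii). Section 5 contains concluding remarks.

## 2. The staged half-quadratic iteration

To treat both upper bounds together, we consider

$$J(x)=F(x)+\Phi(Gx),\qquad F=f+g,\qquad \Phi(t)=\sum_i\varphi_i(|t_i|). \tag{2.1}$$

Here $t_i$ is the $i$th block of $t$, and each $\varphi_i$ satisfies (H). The function $g$ is closed, proper and convex, and $f$ is convex with an $L$-Lipschitz gradient. Problem (1.1) corresponds to $\varphi_i=\beta\phi$. For positive semidefinite $M$ we write $\|x\|_M^2=x^TMx$.

Fix $R>0$ and put

$$\nu=\sum_iR\varphi_i'(R),\qquad \chi(z)=\sum_i\frac{\varphi_i'(R)}{R}\big(|G_iz|^2-R^2\big)_+ .$$

Note that $\chi(z)=0$ if $\max_i|G_iz|\le R$.

### 2.1. The shifted weights

Let $\varphi$ satisfy (H). Then $\varphi(\sqrt{\cdot})$ is concave, which gives the classical half-quadratic majorization

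$$\varphi(s)\le\varphi(a)+\frac{\varphi'(a)}{2a}(s^2-a^2),\qquad s\ge0,\ a>0. \tag{2.2}$$

For $0<\epsilon\le1$ and a vector $v$, define

$$a=\max\{|v|,\ \min\{|v|+\epsilon R,\ R\}\},$$

$$\omega=\frac{\varphi'(a)}a,\qquad q=\omega v,\qquad u=\varphi(a)-\frac\omega2(a^2-|v|^2). \tag{2.3}$$

**Lemma 2.1.** *For all vectors $e$ and $\tau$,*

$$\varphi(|v+e|)\le u+\langle q,e\rangle+\frac\omega2|e|^2, \tag{2.4}$$

$$\varphi(|\tau|)\ge u+\langle q,\tau-v\rangle+\epsilon\omega|\tau|^2-\epsilon R\varphi'(R)-\frac{\varphi'(R)}R(|\tau|^2-R^2)_+ . \tag{2.5}$$

**Proof.** Inequality (2.4) is (2.2) with $s=|v+e|$.

For (2.5), put $\delta=a-|v|\in[0,\epsilon R]$. By the definition of $a$, we have $a\le R$ if $\delta>0$, and $a\ge R$ if $\delta<\epsilon R$. Convexity gives

$$\varphi(|\tau|)\ge\varphi(a)+\omega a(|\tau|-a)\ge u+\langle q,\tau-v\rangle+\delta\omega|\tau|-\frac\omega2(a^2-|v|^2).$$

Moreover, $\frac\omega2(a^2-|v|^2)\le\delta\varphi'(a)\le\delta\varphi'(R)$. With $s=\min\{|\tau|,R\}$ it follows that

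$$\varphi(|\tau|)-u-\langle q,\tau-v\rangle\ge\delta\big(\omega s-\varphi'(R)\big)\ge\epsilon R\big(\omega s-\varphi'(R)\big).$$

The last step is an equality if $\delta=\epsilon R$. Otherwise $a\ge R$, so $\omega s\le\varphi'(R)$ and the step is again valid.

Finally, $Rs\ge s^2=|\tau|^2-(|\tau|^2-R^2)_+$. Since $a\ge\epsilon R$, we also have $\epsilon\omega\le\varphi'(\epsilon R)/R\le\varphi'(R)/R$. This proves (2.5). ∎

At accuracy $\epsilon$, the curvatures in (2.4) and (2.5) have a ratio of order $1/\epsilon$. Smoothing and regularizing TV uniformly would give the ratio $1/\epsilon^2$. This difference is the source of the acceleration.

We apply (2.3) to each block $v_i$ with the potential $\varphi_i$. Let $\Omega_\epsilon(v)$ be the diagonal matrix with value $\omega_i$ on block $i$, and let $U_\epsilon(v)=\sum_iu_i$.

### 2.2. The algorithm

Choose $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_K>0$, and set

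$$\lambda_k=\frac{2^k}{\epsilon_k},\qquad \rho_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad T_k=\Big\lceil\frac{5\sqrt{\epsilon_{k-1}}}{\epsilon_k}\Big\rceil . \tag{2.6}$$

In stage $k$ we use the coefficients $\theta_j=1/T_k$ if $L=0$, and $\theta_j=2j/(T_k(T_k+1))$ if $L>0$. Put $\Theta_j=\theta_1+\dots+\theta_j$, with $\Theta_0=0$. In both cases,

$$\Theta_{T_k}=1,\qquad \theta_j^2\le\frac4{T_k^2},\qquad \frac{L\theta_j^2}{\Theta_j}\le\frac{4L}{T_k^2}. \tag{2.7}$$

Superscripts on vectors refer to stages, and the subscript $j$ refers to steps within a stage.

**Algorithm 2.2.** Given $x^0\in\operatorname{dom}g$, let $\Omega_0$ have the value $\varphi_i'(R)/R$ on block $i$. Set

$$v^0=Gx^0,\qquad q^0=\Omega_0v^0,\qquad U_0=\sum_i\varphi_i(R)+\tfrac12\|v^0\|_{\Omega_0}^2-\tfrac12\nu .$$

For $k=1,\dots,K$, perform Steps 1–3.

**Step 1 (decomposition).** Put $W=\rho_k\Omega_{k-1}$ and $H=LI+G^TWG$. Choose a symmetric matrix $P$ with $H\preceq P\preceq3H$.

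**Step 2 (iteration).** Start from $x_0=\bar x_0=0$ and $e_0=0$. For $j=1,\dots,T_k$, first find $v_j$ such that

$$q_j:=\Omega_{\epsilon_k}(v_j)\,v_j=q^{k-1}+W\big(e_{j-1}+\theta_j(Gx_{j-1}-v_j)\big). \tag{2.8}$$

Then put $y_j=(\Theta_{j-1}\bar x_{j-1}+\theta_jx_{j-1})/\Theta_j$ and compute

$$x_j=\arg\min_x\Big\{g(x)+\langle\nabla f(y_j)+G^Tq_j,\,x\rangle+\frac{2}{\theta_jT_k^2}\|x-x_{j-1}\|_P^2\Big\}, \tag{2.9}$$

$$\bar x_j=\frac{\Theta_{j-1}\bar x_{j-1}+\theta_jx_j}{\Theta_j},\qquad e_j=e_{j-1}+\theta_j(Gx_j-v_j).$$

**Step 3 (averaging).** Set $e^k=e_{T_k}$ and

$$(x^k,v^k,q^k,\Omega_k,U_k)=\sum_{j=1}^{T_k}\theta_j\big(x_j,\ v_j,\ q_j,\ \Omega_{\epsilon_k}(v_j),\ U_{\epsilon_k}(v_j)\big).$$

The output is $\hat x=\Lambda^{-1}\sum_{k=0}^K\lambda_kx^k$, where $\Lambda=\sum_{k=0}^K\lambda_k$.

The numbers $U_k$ are needed only in the analysis. Equation (2.8) splits into blocks of the form $(\omega+\sigma)v=w$, with $\sigma>0$ and $w$ known. Hence $v$ is a nonnegative multiple of $w$, and $s=|v|$ solves

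$$\varphi_i'(a(s))\,\frac{s}{a(s)}+\sigma s=|w| .$$

Both $a(s)$ and $s/a(s)$ are continuous and nondecreasing. The left side therefore increases continuously and strictly from $0$ to $\infty$, so there is exactly one solution.

We use the algorithm in two ways, and (2.9) has a unique solution in both.

- **Exact version.** Take $f=0$, $L=0$, $g(x)=\|Ax-b\|^2$ and $P=H$, with $\ker A\cap\ker G=\{0\}$. Then (2.9) is the system (1.2) with $D=4W/T_k$ and $c=Gx_{j-1}-D^{-1}q_j$. Its matrix is constant throughout the stage.
- **Preconditioned version.** Take $f(x)=\|Ax-b\|^2$ and $L>0$, and let $g$ be zero or the indicator function of a hyperplane. Then (2.9) requires only solves with $P$, which does not contain the blur.

## 3. Convergence analysis

Fix $z\in\operatorname{dom}g$, and write $\tau=Gz$ and $\chi=\chi(z)$. By construction,

$$Gx^0=v^0,\qquad Gx^k=v^k+e^k\quad(k\ge1). \tag{3.1}$$

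Averaging (2.4) over a stage and using the convexity of $\Phi$, we obtain

$$\Phi(v^k+e)\le U_k+\langle q^k,e\rangle+\tfrac12\|e\|_{\Omega_k}^2\qquad\text{for all }e. \tag{3.2}$$

For $k=0$, the same inequality follows from (2.2) with $a=R$.

**Lemma 3.1.** *For $1\le k\le K$,*

$$\begin{aligned}&F(x^k)+U_k-J(z)+\langle q^{k-1},e^k\rangle+\frac{\rho_k}2\|e^k\|_{\Omega_{k-1}}^2+\epsilon_k\|\tau\|_{\Omega_k}^2\\&\qquad\le\frac6{T_k^2}\Big(L\|z\|^2+\rho_k\|\tau\|_{\Omega_{k-1}}^2\Big)+\epsilon_k\nu+\chi .\end{aligned} \tag{3.3}$$

**Proof.** Put $d_j=x_j-x_{j-1}$, $s_j=Gx_j-v_j$ and $E(e)=\langle q^{k-1},e\rangle+\frac12\|e\|_W^2$. Equation (2.8) says that $q^{k-1}+We_{j-1}=q_j-\theta_jW(s_j-Gd_j)$. Hence, by (2.7),

$$\begin{aligned}E(e_j)-E(e_{j-1})&=\theta_j\langle q_j,s_j\rangle+\theta_j^2\Big(\langle WGd_j,s_j\rangle-\tfrac12\|s_j\|_W^2\Big)\\&\le\theta_j\langle q_j,s_j\rangle+\frac2{T_k^2}\|Gd_j\|_W^2 .\end{aligned} \tag{3.4}$$

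Next, $\bar x_j-y_j=\theta_jd_j/\Theta_j$. We bound $f(\bar x_j)$ by its quadratic upper model at $y_j$, and use that the tangent plane at $y_j$ lies below $f$ at $\bar x_{j-1}$ and at $z$. With (2.7), this gives

$$\Theta_jf(\bar x_j)-\Theta_{j-1}f(\bar x_{j-1})\le\theta_j\big(f(z)+\langle\nabla f(y_j),x_j-z\rangle\big)+\frac{2L}{T_k^2}\|d_j\|^2. \tag{3.5}$$

The optimality condition for (2.9) gives

$$\begin{aligned}&\theta_j\big(g(x_j)-g(z)+\langle\nabla f(y_j)+G^Tq_j,\,x_j-z\rangle\big)\\&\qquad\le\frac2{T_k^2}\big(\|z-x_{j-1}\|_P^2-\|z-x_j\|_P^2-\|d_j\|_P^2\big).\end{aligned} \tag{3.6}$$

Add (3.4)–(3.6). The terms in $d_j$ have a nonpositive sum because $H\preceq P$. Summing over $j$ and using the convexity of $g$, we find

$$F(x^k)-F(z)+E(e^k)\le\sum_j\theta_j\langle q_j,\tau-v_j\rangle+\frac2{T_k^2}\|z\|_P^2 .$$

By (2.5), the sum on the right is at most $\Phi(\tau)-U_k-\epsilon_k\|\tau\|_{\Omega_k}^2+\epsilon_k\nu+\chi$. Since $P\preceq3H$, inequality (3.3) follows. ∎

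**Theorem 3.2.** *Let $Q(x)=F(x)+\frac12\|Gx\|_{\Omega_0}^2$. For every $K\ge0$ and every $z\in\operatorname{dom}g$, the output of Algorithm 2.2 satisfies*

$$J(\hat x)-J(z)\le\epsilon_K\Big(2\nu+\frac L2\|z\|^2+\big(Q(x^0)-Q(z)\big)_+\Big)+2\chi(z). \tag{3.7}$$

**Proof.** Define $V_k=\lambda_kU_k+2^k\|\tau\|_{\Omega_k}^2$. We have $\rho_k=2\epsilon_{k-1}/\epsilon_k\ge2$, so (2.6) gives

$$\frac{6\lambda_k\rho_k}{T_k^2}=\frac{6\lambda_{k-1}\rho_k^2}{T_k^2}\le\frac{24}{25}\lambda_{k-1}\epsilon_{k-1}\le2^{k-1},\qquad \frac{6\lambda_k}{T_k^2}\le2^{k-2}.$$

Inequality (3.2) at stage $k-1$, with $e=\rho_ke^k$, gives

$$\lambda_k\Big(\langle q^{k-1},e^k\rangle+\frac{\rho_k}2\|e^k\|_{\Omega_{k-1}}^2\Big)\ge\lambda_{k-1}\big(\Phi(v^{k-1}+\rho_ke^k)-U_{k-1}\big).$$

Multiplying (3.3) by $\lambda_k$ therefore yields

$$\begin{aligned}&\lambda_k\big(F(x^k)-J(z)\big)+\lambda_{k-1}\Phi(v^{k-1}+\rho_ke^k)+V_k-V_{k-1}\\&\qquad\le2^k\Big(\nu+\frac L4\|z\|^2\Big)+\lambda_k\chi .\end{aligned} \tag{3.8}$$

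For the initial term, convexity gives $\varphi_i(R)-\varphi_i(|\tau_i|)\le\varphi_i'(R)(R-|\tau_i|)$. Hence

$$\begin{aligned}F(x^0)-J(z)+V_0&\le Q(x^0)-Q(z)+\sum_i\frac{\varphi_i'(R)}R\Big(\frac{R^2}2-R|\tau_i|+\frac32|\tau_i|^2\Big)\\&\le Q(x^0)-Q(z)+\nu+\tfrac32\chi .\end{aligned} \tag{3.9}$$

The last step uses $R^2/2-Rs+3s^2/2\le R^2+\frac32(s^2-R^2)_+$ for $s\ge0$.

Now add (3.9) and the inequalities (3.8) for $k=1,\dots,K$. By (3.2), $V_K\ge\lambda_K\Phi(v^K)$. By (3.1),

$$\sum_{k=1}^K\lambda_{k-1}(v^{k-1}+\rho_ke^k)+\lambda_Kv^K=\Lambda G\hat x .$$

Jensen's inequality, applied separately to $F$ and $\Phi$, therefore gives

$$\Lambda\big(J(\hat x)-J(z)\big)\le2^{K+1}\Big(\nu+\frac L4\|z\|^2\Big)+\big(Q(x^0)-Q(z)\big)_++\Big(\Lambda+\frac12\Big)\chi .$$

Since $\Lambda\ge2^K/\epsilon_K\ge1$, this proves (3.7). ∎

It remains to choose the numbers $\epsilon_k$.

**Lemma 3.3.** *For integers $T,K\ge1$ there is a schedule $1=\epsilon_0\ge\dots\ge\epsilon_{K'}>0$ with*

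$$K'\le\min\{K,\ 1+\log_2\log_2(T+1)\},\qquad 1+\sum_{k=1}^{K'}T_k\le T,\qquad \epsilon_{K'}\le2304\,T^{-\kappa_K}.$$

**Proof.** If $T<24$, take $K'=0$. Otherwise put

$$S=T/12,\qquad K'=\min\{K,\ 1+\lfloor\log_2\log_2S\rfloor\},\qquad \epsilon_k=2^{K'-k}\sqrt{\epsilon_{k-1}}/S .$$

Then $K'\le2^{K'-1}\le S$, so $\epsilon_1\le1$. The identity $\epsilon_{k+1}/\epsilon_k=\frac12\sqrt{\epsilon_k/\epsilon_{k-1}}$ shows that the sequence is nonincreasing. Moreover, $T_k=\lceil5S\,2^{k-K'}\rceil$, so $1+\sum_kT_k\le1+10S+K'\le T$.

Since $\sum_{l\ge0}l2^{-l}=2$, we have

$$\epsilon_{K'}=\prod_{l=0}^{K'-1}(2^l/S)^{2^{-l}}\le4S^{-\kappa_{K'}} .$$

If $K'<K$, then $2^{K'}>\log_2S$, and hence $S^{-\kappa_{K'}}\le4S^{-2}$. In either case, $\epsilon_{K'}\le16S^{-\kappa_K}\le2304\,T^{-\kappa_K}$. ∎

**Proof of Theorem 1.2(i).** Use the exact version with the schedule of Lemma 3.3, and let $x^0$ minimize $Q$. Computing $x^0$ is one solve of (1.2) with $D=\Omega_0$, which is proportional to the matrix $D$ of the first stage. We thus have a $(T,K)$-method. In (3.7), $L=0$, $Q(x^0)\le Q(z)$ and $\chi(z)=0$. The assertion follows with $C_1=4608$. ∎

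For Theorem 1.1 we need the following decomposition.

**Lemma 3.4** (Kyng and Sachdeva [26, Theorem 3.1]). *Let $\mathcal L$ be the Laplacian of a connected multigraph with $n$ vertices, $m$ edges and positive weights. In $O(m\log^3n)$ expected operations one can compute a matrix $Z$ as a permuted Cholesky decomposition, with $O(m\log^3n)$ expected nonzero entries in the triangular factor, such that $\frac12\mathcal L\preceq Z\preceq\frac32\mathcal L$ with probability at least $1-2/n^2$.*

**Proof of Theorem 1.1.** We first replace the box constraint by an exact penalty. Let $B=1+\|b\|_\infty$, and let $\pi$ be the projection onto $[0,1]^N$. This projection increases none of the numbers $|G_ix|$. On the box, the gradient $2A^T(Ax-b)$ has entries of modulus at most $2B$. By convexity of the fidelity term,

$$J(\pi x)\le J(x)+2B\|x-\pi x\|_1=J(x)+B\sum_{l=1}^N\big(|x_l|+|x_l-1|-1\big). \tag{3.10}$$

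Introduce a scalar unknown $s$ and consider

$$J^+(x,s)=J(x)+B\sum_{l=1}^N\big(|x_l|+|x_l-s|\big)\qquad\text{subject to }s=1.$$

This has the form (2.1), with $f=\|Ax-b\|^2$, $L=2$, and $g$ the indicator function of $\{s=1\}$. Run the preconditioned version from $(0,1)$ with $R=2$, using Lemma 3.3 with $K=T$. Since $T^{2^{1-T}}\le2$, the final value of $\epsilon_k$ is $O(T^{-2})$.

For $z\in[0,1]^N$ we have $\chi(z,1)=0$ and $Q(z,1)\ge0$. Also,

$$\nu=2\beta r\phi'(2)+4BN,\qquad \|(z,1)\|^2\le N+1,\qquad Q(0,1)=\|b\|^2+BN/4 .$$

If $(x,1)$ is the output, then (3.10) and Theorem 3.2 give

$$J(\pi x)-J(z)\le J^+(x,1)-J^+(z,1)\le C\,C_0N/T^2$$

with an absolute constant $C$. We return $\hat x=\pi x$ and take $T=\lceil\sqrt{CC_0/\varepsilon}\,\rceil$.

It remains to construct $P$. Each row of the enlarged matrix $G$ is a coordinate vector or a difference of two coordinate vectors. Thus $H=2I+G^TWG$ has $O(N)$ nonzero entries, nonpositive off-diagonal entries and positive row sums. Consequently $H$ is obtained from the Laplacian $\mathcal L$ of a connected graph on $N+2$ vertices by deleting the row and column of one ground vertex.

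Apply Lemma 3.4 to $\mathcal L$, and let $P$ be the corresponding principal submatrix of $2Z$. With probability at least $1-2/N^2$, we have $H\preceq P\preceq3H$ and $\ker Z$ consists of the constant vectors. To solve $Py=w$, we extend $w$ to a vector with zero sum, solve with the factors of $2Z$, and subtract the value at the ground vertex.

The constrained step (2.9) is a combination of two such solves, one of which is the same throughout the stage. This gives the stated costs. Each stage uses fresh randomness, so a union bound over the stages gives the stated probability. ∎

## 4. The lower bound

We first study a simpler oracle. Let $\mathcal M\subset\mathbb R^r$ be an unknown affine subspace. A *projection query* is a pair $(D,c)$ with $D$ positive diagonal, and its answer is the minimizer of $\|y-c\|_D$ over $\mathcal M$.

A strategy groups consecutive queries into stages and announces when a stage begins. We require only that every inequality $D_{ii}\le D_{i'i'}$ valid at the first query of a stage remains valid throughout that stage.

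**Lemma 4.1.** *Given an index set $I$ and $m$ vectors, there is a vector supported on $I$ and orthogonal to all of them, with entries in $[-1,1]$, of which at least $|I|-m$ equal $\pm1$.*

**Proof.** Take a vertex of the nonempty polytope cut out of $[-1,1]^I$ by the $m$ homogeneous equations. ∎

**Lemma 4.2.** *Suppose that a deterministic strategy makes between $1$ and $n$ projection queries in $\mathbb R^r$, in at most $K$ stages of at most $\ell$ queries each. Let $p_k,m_k\ge2n+4$ be integers with*

$$r=\ell\sum_{k=1}^K(2p_k+m_k),\qquad \Gamma:=\min_{1\le k\le K}\Big(\frac14\sqrt{p_km_k}-2\ell\sum_{k<k'\le K}p_{k'}\Big)>0 .$$

*Then there are $\mathcal M$ and $\tau\in\mathcal M$ such that the last answer $y$ satisfies $\|y\|_1\ge\|\tau\|_1+\Gamma$. Moreover, $\|\tau\|_\infty\le2$, and $\tau$ has at most $2\ell\sum_kp_k$ nonzero entries.*

**Proof.** We build $\mathcal M$ while answering the queries $(D_j,c_j)$. Denote the answers by $y_j$, and put $w_j=D_j(y_j-c_j)$. Reserve a separate set of $\ell(2p_k+m_k)$ coordinates for each stage $k$.

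*Opening a stage.* Let $j_k$ be the first query of stage $k$. Among the coordinates reserved for this stage, call the $2\ell p_k$ with the largest weights in $D_{j_k}$ *heavy*, and call the others *light*.

By Lemma 4.1, choose a vector $o_k$ supported on the heavy coordinates and orthogonal to $w_1,\dots,w_{j_k-1}$. Its entries lie in $[-1,1]$, and at least $\ell p_k$ of them equal $\pm1$. Each query $j$ of the stage receives a fresh set $X_j$ of $p_k$ coordinates on which $|o_k|=1$, and a fresh set $Y_j$ of $m_k$ light coordinates.

*Answering query $j$ of stage $k$.* Apply Lemma 4.1 on $X_j$ and on $Y_j$ to the at most $n+2$ vectors

$$w_1,\dots,w_{j-1},\quad D_jc_j,\quad D_jo_k,\quad o_k .$$

Call the resulting vectors $2\xi_j$ and $\zeta_j$, respectively. Each equals $\pm1$ on at least half of its index set. Let $\eta_j$ be the positive multiple of $\zeta_j$ for which

$$\|\eta_j\|_{D_j}=\|\xi_j\|_{D_j}. \tag{4.1}$$

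By the ordering condition, there is a number $d>0$ such that the weights of $D_j$ are at least $d$ on $X_j$ and at most $d$ on $Y_j$. Hence $\|\xi_j\|_{D_j}^2\ge dp_k/8$ and $\|\zeta_j\|_{D_j}^2\le d\|\zeta_j\|_1$. It follows that

$$\|\eta_j\|_1^2\ge p_k\|\zeta_j\|_1/8\ge p_km_k/16. \tag{4.2}$$

With $\xi_0=\eta_0=0$, define

$$h_{j-1}=(\xi_{j-1}+\eta_{j-1})+(\xi_j-\eta_j)+\begin{cases}o_k,&j=j_k,\\0,&j>j_k.\end{cases}$$

We answer with the minimizer $y_j$ of $\|y-c_j\|_{D_j}$ over $h_0+\operatorname{span}\{h_1,\dots,h_{j-1}\}$. After the last query, numbered $n'\le n$, we put

$$h_{n'}=\xi_{n'}+\eta_{n'},\qquad \mathcal M=h_0+\operatorname{span}\{h_1,\dots,h_{n'}\}.$$

Every point $y=\sum_j\gamma_jh_j$ of $\mathcal M$, where $\gamma_0=1$, has the form

$$y=\sum_k\gamma_{j_k-1}o_k+\sum_{j=1}^{n'}(\gamma_{j-1}+\gamma_j)\xi_j+\sum_{j=1}^{n'}(\gamma_j-\gamma_{j-1})\eta_j . \tag{4.3}$$

Here and below, sums over $k$ run over the stages that were opened.

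*The answers are correct for $\mathcal M$.* We must show that $w_j$ is orthogonal to $h_1,\dots,h_{n'}$. It is orthogonal to $h_1,\dots,h_{j-1}$ by the choice of $y_j$. By construction, it is also orthogonal to every $\xi_l$, $\eta_l$ and $o_{k'}$ chosen after query $j$. It therefore suffices to check the vector $\xi_j+\eta_j$.

On $X_j\cup Y_j$ we have $y_j=\gamma_{j_k-1}o_k+\gamma_{j-1}(\xi_j-\eta_j)$, where the $\gamma_l$ are the coefficients of $y_j$. The orthogonality conditions and (4.1) give

$$\langle w_j,\xi_j+\eta_j\rangle=\gamma_{j-1}\big(\|\xi_j\|_{D_j}^2-\|\eta_j\|_{D_j}^2\big)=0 .$$

*The gap.* Taking all $\gamma_j=1$ gives the point $\tau=\sum_ko_k+2\sum_j\xi_j$ of $\mathcal M$. It has the stated size and support. On $X_j$ we have $|o_k+2\xi_j|=1+2o_k\xi_j$ entrywise, and $\langle o_k,\xi_j\rangle=0$. Thus $\|\tau\|_1=\sum_k\|o_k\|_1$.

For a general $y\in\mathcal M$, pair the heavy part of (4.3) with the sign vector of $\sum_ko_k$. This gives

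$$\|y\|_1\ge\sum_k\gamma_{j_k-1}\|o_k\|_1+\sum_j|\gamma_j-\gamma_{j-1}|\,\|\eta_j\|_1 .$$

Now $\gamma_{j_k-1}\ge1-\sum_{j<j_k}|\gamma_j-\gamma_{j-1}|$ and $\|o_k\|_1\le2\ell p_k$. Together with (4.2), these bounds imply

$$\|y\|_1-\|\tau\|_1\ge\sum_j|\gamma_j-\gamma_{j-1}|\Big(\|\eta_j\|_1-\sum_{k:\,j_k>j}\|o_k\|_1\Big)\ge\Gamma\sum_j|\gamma_j-\gamma_{j-1}| .$$

The last answer has $\gamma_0=1$ and $\gamma_{n'}=0$, so the final sum is at least one. ∎

**Proof of Theorem 1.2(ii).** *Reduction to projection queries.* Given $\mathcal M$, choose a square matrix $A$ and a vector $b$ with

$$\|Ax-b\|^2=x_1^2+\frac r2\operatorname{dist}(Gx,\mathcal M)^2,\qquad x\in\mathbb R^{r+1}.$$

Explicitly, $Ax=(x_1,\sqrt{r/2}\,\Pi Gx)$ and $b=(0,\sqrt{r/2}\,\Pi h)$, where $h\in\mathcal M$ and $\Pi$ is the orthogonal projector onto the normal space of $\mathcal M$. Clearly $\ker A\cap\ker G=\{0\}$.

The solution of (1.2) minimizes $\|Ax-b\|^2+\frac12\|Gx-c\|_D^2$. It is determined by

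$$x_1=0,\qquad Gx=(rI+D)^{-1}(ry+Dc),$$

where $y$ answers the projection query $\big((D^{-1}+r^{-1}I)^{-1},c\big)$. This transformation preserves the order of the weights. A $(T,K)$-method therefore becomes a strategy with at most $T$ projection queries and $K$ stages.

Append the query $(I,G\hat x)$, which is compatible with any stage, and let $y$ be its answer. There are now at most $n=T+1$ queries. Since $|s|-rs^2/2\le1/(2r)$ for all real $s$,

$$J(\hat x)\ge\|G\hat x\|_1+\frac r2\|G\hat x-y\|^2\ge\|y\|_1-\frac12 .$$

Take $\mathcal M$ and $\tau$ from Lemma 4.2, and define $z$ by $z_1=0$ and $Gz=\tau$. Then $J(z)=\|\tau\|_1$ and $\max_i|G_iz|\le2$, so

$$J(\hat x)-J(z)\ge\Gamma-\tfrac12 . \tag{4.4}$$

*Choice of the sizes.* We first allow positive real values of $p_k$ and $m_k$.

*Case 1: $n^{2^{1-K}}<4$.* Treat every query as its own stage, so that there are at most $n$ stages and $\ell=1$. Take $p_k=1$ and $m_k=256n^2$. Then $\Gamma\ge2n$ and $r\le258n^3$, so

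$$\Gamma/r\ge n^{-2}/129\ge n^{-\kappa_K}/516 .$$

*Case 2: $n^{2^{1-K}}\ge4$.* Take $\ell=n$, $p_1=1$, and

$$m_k=2^{k-K},\qquad p_{k+1}=\frac{\sqrt{p_km_k}}{32n}\qquad(1\le k\le K).$$

The ratios $\mu_k=p_{k+1}/p_k$ satisfy $\mu_1\le1/n$ and $\mu_{k+1}=\sqrt{2\mu_k}$. Hence $\mu_k\le2n^{-2^{1-k}}\le\frac12$ for $k\le K$. It follows that $r\le6n$ and

$$\Gamma\ge\min_k(8np_{k+1}-4np_{k+1})=4np_{K+1}.$$

Furthermore,

$$p_{K+1}=\prod_{l=0}^{K-1}\Big(\frac{2^{-l/2}}{32n}\Big)^{2^{-l}}\ge\frac12(32n)^{-\kappa_K}.$$

In both cases, $\Gamma/r\ge n^{-\kappa_K}/3072$. The quantities $\Gamma$ and $r$ are continuous and homogeneous of degree one in the sizes. We may therefore multiply all sizes by a large number and round them, so that Lemma 4.2 applies and $(\Gamma-\frac12)/r\ge n^{-\kappa_K}/4000$. The resulting $r$ depends only on $T$ and $K$. Since $n\le2T$ and $R=2$, inequality (4.4) proves the assertion with $c_1=1/32000$. ∎

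The same arguments show what is lost if the differences are bounded only on average.

**Corollary 4.3.** *Let $\phi(s)=s$, $\beta=1$ and $2\le p<\infty$. Consider comparison images with $r^{-1}\sum_i|G_iz|^p\le R_p^p$, where $R_p>0$ is known. Over all sizes and all $A,b,G$ with $\ker A\cap\ker G=\{0\}$, the best worst-case value of $(J(\hat x)-J(z))/(rR_p)$ attainable by $(T,T)$-methods has order $T^{-2+2/p}$.*

**Proof.** We have $\chi(z)\le rR_p^pR^{1-p}$. The upper bound follows from Theorem 3.2 and Lemma 3.3, applied to the exact version with $x^0$ minimizing $Q$ and $R=R_pT^{2/p}$.

The sizes of Case 1 apply to every $(T,T)$-method and give a gap of order $rT^{-2}$. At most a fraction $n^{-2}$ of the entries of $\tau$ are nonzero, so the constraint holds with $R_p=2n^{-2/p}$. Other values of $R_p$ follow by replacing $J(x)$ with $\sigma J(x/\sigma)$, $\sigma>0$, which again has the form (1.1). ∎

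For $p=2$ the rate is $1/T$. The gain from reweighting thus depends on control of the differences beyond their mean square, and a bounded range of gray levels supplies this control.

## 5. Concluding remarks

In the model of Theorem 1.2, an additive-type iteration whose multiplicative weights are refreshed about $\log_2\log_2T$ times attains the best size-independent rate available to any deterministic half-quadratic or Newton method. The rate $T^{-2}$ is also attained when the blur is applied only through matrix-vector products. For first-order differences, the matrices to be decomposed are then diagonally dominant, which gives nearly linear work per step for convolution blurs.

These results concern the value of the cost function in the worst case over image sizes. They do not exclude faster local convergence of Newton's method on a given image. The lower bound is proved for deterministic methods and general degradation matrices, and whether it extends to randomized methods remains open. We have not optimized the constants or tested the method numerically.

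## References

[1] D. Geman, C. Yang, Nonlinear image recovery with half-quadratic regularization, IEEE Trans. Image Process. 4 (1995).

[2] D. Geman, G. Reynolds, Constrained restoration and the recovery of discontinuities, IEEE Trans. Pattern Anal. Mach. Intell. 14 (1992).

[3] M. Nikolova, M.K. Ng, Analysis of half-quadratic minimization methods for signal and image recovery, SIAM J. Sci. Comput. 27 (2005).

[4] M. Allain, J. Idier, Y. Goussard, On global and local convergence of half-quadratic algorithms, IEEE Trans. Image Process. 15 (2006).

[5] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, Block-triangular preconditioners for systems arising from edge-preserving image restoration, J. Comput. Math. 28 (2010) 848–863.

[6] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, X. Yang, Preconditioned iterative methods for algebraic systems from multiplicative half-quadratic regularization image restorations, Numer. Math. Theory Methods Appl. 3 (2010).

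[7] Y.-M. Huang, D.-Y. Lu, On decomposition-based block preconditioned iterative methods for half-quadratic image restoration, J. Comput. Appl. Math. 237 (2013) 162–170.

[8] A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, SIAM J. Optim. 25 (2015).

[9] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005).

[10] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011).

[11] B. He, X. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, SIAM J. Numer. Anal. 50 (2012).

[12] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021).

[13] G. Lan, Y. Ouyang, Accelerated gradient sliding for structured convex optimization, Comput. Optim. Appl. 82 (2022).

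[14] A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, IEEE Trans. Image Process. 18 (2009) 2419–2434.

[15] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proc. FOCS, 2022.

[16] D. Goldfarb, W. Yin, Second-order cone programming methods for total variation-based image restoration, SIAM J. Sci. Comput. 27 (2005).

[17] H.H. Chin, A. Mądry, G.L. Miller, R. Peng, Runtime guarantees for regression problems, in: Proc. ITCS, 2013; arXiv:1110.1358.

[18] A. Ene, A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, in: Proc. ICML, 2019; arXiv:1902.06391.

[19] Y. Chen, G. Lan, Y. Ouyang, Optimal primal-dual methods for a class of saddle point problems, SIAM J. Optim. 24 (2014).

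[20] Z. Xiong, R.M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, preprint, 2024.

[21] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, in: Proc. FOCS, 2013; arXiv:1307.2205.

[22] Y.P. Liu, A. Sidford, Faster divergence maximization for faster maximum flow, arXiv:2003.08929, 2020.

[23] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, Batched bandit problems, Ann. Statist. 44 (2016).

[24] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992).

[25] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981).

[26] R. Kyng, S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, in: Proc. FOCS, 2016; arXiv:1605.02353.
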